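# Dot-Product Recovery of Inner Products from Quantized Projections: The Exact Loss at High Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The simplest way to recover an inner product from quantized projections is to treat the stored codes as numbers and take a dot product. We determine how much accuracy this costs at high rates when the projection matrix and the rounding rule are chosen optimally. A vector in $\mathbb R^d$ is stored as $\lambda d$ symbols from a fixed symmetric $b$-bit alphabet, that is, with $R=b\lambda$ bits per dimension. The query is kept in full precision. As first $d$ and then $\lambda$ tend to infinity, the best mean squared error exceeds the Shannon bound for arbitrary decoders by the factor $1+(1+o(1))\kappa^2/(m!\,\lambda^{m-1})$. Here $\kappa$ is the first non-Gaussian cumulant of the alphabet and $m$ is its order. For one-bit codes the factor is $1+(1+o(1))/(6R^3)$, whereas for Lloyd-Max quantization after a random rotation it tends to $2.72$. The lower bound holds for every matrix. The best $b$-bit alphabets are those that match Gaussian moments, and their excess error is $R^{-\Theta(b)}$. Our encoder runs in polynomial time for fixed $R$, but it searches blocks exhaustively and is not meant to be practical.

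## 1 Introduction

Random projection followed by coarse quantization is a standard way to compress vectors whose inner products will be needed later. Li and Slawski [12] divide the available estimators into two groups. *Bin-based* estimators, such as the maximum likelihood estimator, model the quantizer. *Code-based* estimators ignore it and multiply the stored values. For Gaussian projections with Lloyd-Max quantization, they show that the second approach usually loses little. Dot products with low-precision codes are now at the core of methods such as EDEN [20], RaBitQ [8] and TurboQuant [23].

Measured against everything that can be done with the same number of bits, these methods lose a constant factor. For Lloyd-Max quantization the factor tends to $\pi\sqrt3/2\approx2.72$. This constant appears in Theorem 1 of [12] and again in recent guarantees [7, 23]. Vector quantizers reduce it [1, 16], but they need a table look-up or a lattice reduction before the product can be formed. One would like to know how much of the loss is due to the dot product itself.

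The present paper answers this question at high rates, for full-precision queries and any fixed symmetric alphabet. The loss caused by the dot product is positive but vanishes polynomially in the rate, and we find its exponent and its constant (Theorems 1 and 2). Three conclusions follow in this regime.

* The constant factor above can be removed by changing the matrix and the rounding, while keeping the decoder.
* The alphabet matters only through one cumulant. This settles, for the present setting, the trade-off between the number of projections and the bit depth raised in [12]. One bit is better than two, and a suitable three-bit alphabet is better than both.
* Independent Gaussian projections are suboptimal for every alphabet.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mathrm{KL}$ for relative entropy in nats, and $H_j$ for the monic Hermite polynomials orthogonal under $N(0,1)$. Constants $c,C>0$ depend only on the alphabet and may change between occurrences. Unless stated otherwise, $o(\cdot)$ and $O(\cdot)$ refer to $\lambda\to\infty$ with the alphabet fixed. The symbol $o_d(\cdot)$ refers to $d\to\infty$ with $\lambda$ fixed.

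**Supplement.** All proofs are in the supplement that follows the references.

**Basic setup.** Let $x,y\in\mathbb R^d$ be unit vectors with cosine similarity $\rho=\langle x,y\rangle$. An *alphabet* of bit depth $b$ is a set $\mathcal M=-\mathcal M$ of $2^b$ real numbers. Fix $\lambda\ge1$, and put $k=\lfloor\lambda d\rfloor$ and $R=b\lambda$.

A *code-based scheme* consists of a random matrix $A\in\mathbb R^{k\times d}$ with any distribution, and an encoder. The encoder sees $x$ and $A$ and may be randomized. It stores a word $q\in\mathcal M^k$ and a scale $s$ from a fixed set $\mathcal S_d$ with $\ln|\mathcal S_d|=o_d(d)$, for instance a floating-point number. The estimator is

$$\widehat\rho=s\,\langle q,Ay\rangle. \tag{1}$$

As in [8, 11, 23], and unlike in [12], the query $y$ is not quantized. We write $\mathrm{MSE}_\rho$ for the supremum of $\mathbf E(\widehat\rho-\rho)^2$ over all pairs with similarity $\rho$.

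## 2 Estimation of cosine similarity with an unrestricted decoder

We first recall the benchmark. Let $X\sim N(0,I_d)$. Shannon's rate-distortion bound says that a discrete random vector $\widehat X$ with $\mathbf E\|X-\widehat X\|^2\le Dd$ has entropy at least $\frac d2\ln(1/D)$. With $R$ bits per dimension, the distortion $D$ is therefore at least $4^{-R}$.

If $x$ and $y$ are independent and uniform on the sphere, the best estimate of $\langle x,y\rangle$ from $y$ and a message about $x$ is $\langle\mathbf E[x\mid\text{message}],y\rangle$. Consequently, every encoder using $Rd+o_d(d)$ bits, combined with any estimator, obeys

$$\liminf_{d\to\infty}\ d\cdot\sup_\rho\mathrm{MSE}_\rho\ \ge\ 4^{-R}; \tag{2}$$

cf. [16, 23]. Unstructured random codebooks attain (2) up to a factor $1+O(4^{-R})$. A random rotation followed by $R$-bit Lloyd-Max quantization has the following distortion relative to this bound.

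| $R$ | 1 | 2 | 3 | 4 | $\to\infty$ |
|---|---|---|---|---|---|
| $4^R\cdot$ distortion | 1.45 | 1.88 | 2.21 | 2.43 | 2.72 |

## 3 Estimation of cosine similarity with a dot-product decoder

We introduce two quantities, review earlier approaches, and then state the main results and their consequences.

**Order of an alphabet.** Let $\mu$ be the uniform distribution on $\mathcal M$. Scalars can be absorbed into $A$, so we assume that $\mu$ has unit variance. The *order* $m$ of $\mathcal M$ is the least $j\ge1$ with $\mathbf E_\mu H_j\neq0$, and we set $\kappa=\mathbf E_\mu H_m$. Equivalently, $\mu$ shares its first $m-1$ moments with $N(0,1)$, and $\kappa\ne0$ is its $m$-th cumulant. The order is finite, even and at least four. For $\mathcal M=\{\pm1\}$ we have $m=4$ and $\kappa=-2$.

**Distortion of a matrix.** The estimator (1) equals $\langle sA^\top q,y\rangle$, so it implicitly reconstructs $x$ by a multiple of $A^\top q$. Define

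$$D(A)=\frac1d\,\mathbf E\min_{q\in\mathcal M^k}\|X-A^\top q\|^2,\qquad D_{\mathcal M}(\lambda)=\lim_{d\to\infty}\ \inf_{A\in\mathbb R^{k\times d}}D(A). \tag{3}$$

Block-diagonal matrices, padded with zero rows, show that $d\inf_AD(A)$ is subadditive in $d$. Hence the limit exists and equals the infimum over $d$.

### 3.1 Earlier approaches

**Coordinatewise rounding.** With Gaussian $A$ and $q=\operatorname{sign}(Ax)$, the unbiased linear estimator has variance $(\pi/2-\rho^2)/k$ [11]. In the normalization of (2), this decays only like $1/R$. The methods of [20, 23] obtain exponential decay by taking $k=d$ and increasing the bit depth, at the cost of a constant factor.

**Joint rounding.** Sigma-Delta modulation achieves exponential decay with a fixed alphabet [9]. The closest earlier work is that of Chou and Güntürk [5]. They study a worst-case version of (3) and come arbitrarily close to the optimal exponent. Second-moment results on balancing Gaussian vectors [2, 19] show that a counting bound can be reached in related problems. These works do not determine the ratio $4^RD_{\mathcal M}(\lambda)$.

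**Sparse regression codes.** These codes reach the Shannon bound with a reconstruction that is linear in a one-hot expansion of the stored bits [17, 21]. The number of projections per stored bit is unbounded, and the stored symbols serve as addresses rather than as numbers.

### 3.2 The optimal code-based scheme

**Theorem 1.** *Fix a symmetric alphabet $\mathcal M$ of bit depth $b$, with order $m$ and cumulant $\kappa$. As $\lambda\to\infty$, with $R=b\lambda$,*

$$D_{\mathcal M}(\lambda)=4^{-R}\left(1+(1+o(1))\,\frac{\kappa^2}{m!\,\lambda^{m-1}}\right). \tag{4}$$

*The lower bound holds for $D(A)$ uniformly over all dimensions $d$ and all matrices $A$. The upper bound is attained, as $d\to\infty$, by matrices with orthonormal columns. In particular,*

$$D_{\{\pm1\}}(R)=4^{-R}\left(1+\frac{1+o(1)}{6R^3}\right).$$

The next theorem transfers this to inner products.

**Theorem 2.** *Fix $\mathcal M$ and $\lambda\ge1$, and let $D=D_{\mathcal M}(\lambda)$.*

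*(i) For every sequence of code-based schemes and every $0<|\rho|<1$,*
$$\liminf_{d\to\infty}d\cdot\mathrm{MSE}_\rho\ge(1-\rho^2)D.$$

*(ii) For every $D'\in(D,1)$ there are code-based schemes with*
$$d\cdot\mathrm{MSE}_\rho\le(1-\rho^2)\frac{D'}{1-D'}+o_d(1)$$
*uniformly in $\rho$. They store the scale in $O(\log d)$ bits and encode in $O(d^2)$ arithmetic operations, with constants depending on $\mathcal M$, $\lambda$ and $D'$.*

Since $D$ is exponentially small in $\lambda$, both $D$ and $D/(1-D)$ have the expansion (4). The bracket in (4) is thus the price of the decoder (1) relative to the benchmark (2).

The reason for the loss is the following. To approach the Shannon bound, the stored word must be almost uniformly distributed while $A^\top q$ is almost Gaussian. For a uniform word, however, $A^\top q$ has the $m$-th cumulant tensor $\kappa\sum_ja_j^{\otimes m}$, where the $a_j$ are the rows of $A$. Because $m$ is even, the terms of this sum cannot cancel. The encoder must spend entropy to remove the tensor, and we compute how much.

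The coefficient $\kappa^2/m!$ is familiar from the entropic central limit theorem [3], where a scalar sum of $\lambda$ terms gives the rate $\lambda^{2-m}$. Spreading the rows over many dimensions gains one more power of $\lambda$. Theorem 1 shows that no matrix gains more.

### 3.3 Number of projections vs. bit depth

At a given rate $R$, the relative excess in (4) is asymptotic to $\kappa^2b^{m-1}/(m!\,R^{m-1})$. The table lists examples, with alphabets given up to scale.

| Alphabet | $b$ | $m$ | $\kappa$ | Leading term of the excess |
|---|---|---|---|---|
| $\pm1$ | 1 | 4 | $-2$ | $0.167/R^3$ |
| $\pm\{1,3\}$ | 2 | 4 | $-1.36$ | $0.617/R^3$ |
| $\pm\{1,3,5,7\}$ | 3 | 4 | $-1.24$ | $1.72/R^3$ |
| Lloyd-Max levels | 3 | 4 | $-1.0$ | $1.1/R^3$ |
| $\pm\{1,2,3,(42+14\sqrt{10})^{1/2}\}$ | 3 | 6 | $-4.80$ | $7.8/R^5$ |

An element of an equally spaced alphabet is a signed sum of $b$ binary digits. The one-bit lower bound therefore applies to all such integer formats, even if their bit depths differ between coordinates or grow with $R$. Unequally spaced alphabets can do better.

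**Proposition 1.** *Let $m_b$ be the largest order of a symmetric alphabet of bit depth $b$. Then $m_1=m_2=4$, $m_3=6$, and $c_0b\le m_b\le2b+2$ for an absolute constant $c_0>0$. For every two-bit alphabet, the coefficient of $R^{-3}$ in the excess is larger than $1/3$.*

For fixed $b$, the best excess is thus of order $R^{-(m_b-1)}$. It is obtained from equal-weight quadrature rules for the Gaussian distribution. Moment matching plays a related role in the design of channel constellations [22].

### 3.4 Gaussian projections

The matrix used in [12] cannot achieve these rates, however the rounding is done.

**Proposition 2.** *Fix $\mathcal M$ and a sufficiently large $\lambda$, and let $G\in\mathbb R^{k\times d}$ have independent $N(0,1)$ entries. With probability tending to one as $d\to\infty$,*
$$\inf_{s>0}D(sG)\ge4^{-R}(1+c/\lambda).$$

## 4 Conclusion

With a full-precision query and a high rate, a dot product with the stored codes is almost as accurate as any estimator based on the same number of bits. The remaining loss is given by a single cumulant of the alphabet. This extends the case for code-based estimation made in [12] to a comparison with all encoders and decoders.

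Our expansion is asymptotic, and we have not quantified its accuracy at small $R$. The constant in the encoding time is exponential in a block length, so a practical encoder with the same guarantee remains to be found. The analogous question for two quantized vectors is also left open.

# Supplement

## A Preparations

Put $K=\max\mathcal M$. We write $\mathrm{negl}$ for a quantity that is $O(\lambda^{-p})$ for every $p$, uniformly in $d$ and $A$. For a function $\Phi$ on $\mathcal M$, let $\operatorname{osc}\Phi=\max\Phi-\min\Phi$. We use the following standard facts.

**(F1)** Cramér's inequality: $|H_j(x)|\le2\sqrt{j!}\,e^{x^2/4}$. Hypercontractivity [15, Ch. 9–11]: under $N(0,1)$, a polynomial of degree $j$ satisfies $\|P\|_{L^p}\le(p-1)^{j/2}\|P\|_{L^2}$ for $p\ge2$. Under $\mu^k$, a polynomial of degree at most $m$ satisfies $\|P\|_{L^3}\le C\|P\|_{L^2}$.

**(F2)** A 1-Lipschitz function of a standard Gaussian vector is sub-Gaussian with variance proxy one.

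**(F3)** For probability measures $\nu,\pi$ and bounded $F$, we have $\mathbf E_\nu F\le\mathrm{KL}(\nu\|\pi)+\ln\mathbf E_\pi e^F$.

**(F4)** Hanson-Wright inequality [18]: if $M$ is symmetric with operator norm at most one and rank at most $n$, then $\ln\mathbf E_{\mu^k}\exp\{s(q^\top Mq-\operatorname{tr}M)\}\le Cs^2n$ for $|s|\le c$.

**(F5)** Kashin's theorem [10, 13]: let $\Pi$ project onto a uniformly random subspace $V\subset\mathbb R^k$ of dimension at most $k/2$. With probability tending to one as $k\to\infty$, every $v\in V$ equals $\Pi w$ for some $w$ with $\|w\|_\infty\le C\|v\|/\sqrt k$.

**(F6)** [6, Ch. 7] Let $k\ge d+4$ and $l\in\{1,2\}$. The upper left $d\times l$ block $Y$ of a Haar orthogonal $k\times k$ matrix has density $c_l\det(I_l-Y^\top Y)^{(k-d-l-1)/2}$ on $\{Y^\top Y\prec I_l\}$. Here
$$c_l=\prod_{i=0}^{l-1}\frac{\Gamma((k-i)/2)}{\pi^{d/2}\,\Gamma((k-i-d)/2)},$$
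so that $c_2\le c_1^2$.

## B Proof of Theorem 1: lower bound

Fix $A$ and put $D=D(A)$ and $\delta=\frac12\ln(4^RD)$. Let $q=q(X)$ be a minimizer in (3), and let $\nu$ be its distribution. Shannon's bound gives

$$\mathrm{KL}(\nu\|\mu^k)\le kb\ln2+\tfrac d2\ln D\le\delta d. \tag{B.1}$$

It suffices to prove that $\delta\ge(1-o(1))\kappa^2\lambda^{1-m}/(2\,m!)$. We may therefore assume that $\delta\le\kappa^2\lambda^{1-m}$. Then $\delta=O(\lambda^{-3})$ and $D=\mathrm{negl}$. All estimates in this section are uniform in $d$ and $A$. The three lemmas used are proved at the end of the section.

**Step 1: normalization.** By Lemma 1 with $t=\lambda^{-5/4}$, all but $O(\lambda^{-1/2})d$ eigenvalues of $A^\top A$ lie in $[1-t,1+t]$. Project $X$ and the rows of $A$ onto the corresponding eigenspace, apply $(A^\top A)^{-1/2}$ there, and keep the names $X$ and $A$. The distribution $\nu$ is unchanged. With $n=(1-o(1))d$, we now have

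$$A^\top A=I_n,\quad X\sim N(0,\Sigma),\quad\|\Sigma-I_n\|_{\rm op}\le2\lambda^{-5/4},\quad\mathbf E\|X-A^\top q\|^2\le2Dd. \tag{B.2}$$

**Step 2: a test function.** Write the rows of $A$ as $a_i=\sqrt{w_i}\,e_i$ with unit vectors $e_i$. Then $w_i\le1$ and $\sum_iw_i=n$. We shorten the long rows by setting
$$\tilde w_i=\min\{w_i,2/\lambda\},\qquad\tilde a_i=\sqrt{\tilde w_i}\,e_i,\qquad\theta_i=\tilde w_i^{m/2},\qquad\beta=(2/\lambda)^{m/2-1}.$$
Since $\theta_i\le\beta w_i$,

$$\textstyle\sum_i\theta_ie_ie_i^\top\preceq\beta I_n,\qquad\sum_i\theta_i\le\beta d. \tag{B.3}$$

Let $S=\sum_{i,j}\langle\tilde a_i,a_j\rangle^m$. All terms are nonnegative, and the diagonal terms satisfy
$$(w_i\tilde w_i)^{m/2}\ge m\lambda^{1-m}w_i-(m-1)\lambda^{-m}.$$
For $w_i\le2/\lambda$ this is the tangent inequality for $w^m$ at $1/\lambda$. For $w_i>2/\lambda$ it follows from $2^{m-1}\ge m$. Summing over $i\le k\le\lambda d$ yields

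$$S\ge(1-o(1))\,d\lambda^{1-m}. \tag{B.4}$$

Let $h$ be $H_m$ times a smooth cutoff, so that $h=H_m$ on $[-\ln\lambda,\ln\lambda]$ and $h,h',h'',h'''$ are bounded by $C\ln^m\lambda$. Define
$$F_0(x)=-\frac\kappa{m!}\sum_i\theta_iH_m(\langle e_i,x\rangle),\qquad F(x)=-\frac\kappa{m!}\sum_i\theta_ih(\langle e_i,x\rangle).$$
We abbreviate $F[q]=F(A^\top q)$, and likewise for $F_0$.

**Step 3: the two means.** Under $\mu^k$, the variable $\langle e_i,A^\top q\rangle$ is sub-Gaussian with mean zero and variance one. Its cumulants of orders $3,\dots,m-1$ vanish. The expectation of $H_m$ therefore equals its $m$-th cumulant, which is $\kappa\sum_j\langle e_i,a_j\rangle^m$. Hence
$$\mathbf E_{\mu^k}F[q]=-\frac{\kappa^2}{m!}S+d\cdot\mathrm{negl}.$$

Under $\nu$, relations (B.2) and (B.3) with Cauchy-Schwarz give $|\mathbf EF[q]-\mathbf EF(X)|\le C\beta d\sqrt D\ln^m\lambda$. Gaussian tails give $\mathbf EF(X)=\mathbf EF_0(X)+d\cdot\mathrm{negl}$. Since $\mathbf EH_m(Z)=(m-1)!!\,(\sigma^2-1)^{m/2}$ for $Z\sim N(0,\sigma^2)$, we have $|\mathbf EF_0(X)|\le C\beta d\lambda^{-5m/8}$. By (B.4), all these terms are $o(S)$, and so

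$$\mathbf E_\nu F[q]-\mathbf E_{\mu^k}F[q]=\frac{\kappa^2}{m!}S+o(S). \tag{B.5}$$

**Step 4: the entropy needed to shift the mean.** Let $(q,q')$ be the coupling of $\nu$ and $\mu^k$ from Lemma 3, and let $q''\sim\mu^k$ be independent of it. For $J\subset\{1,\dots,k\}$, let $q^J$ agree with $q$ on $J$ and with $q''$ elsewhere. Let $q^{J,j\to v}$ be this word with coordinate $j$ set to $v$. Define $q'^J$ and $q'^{J,j\to v}$ in the same way, and put
$$W_j(J)=\Big(\operatorname{osc}_v\big\{F[q^{J,j\to v}]-F_0[q'^{J,j\to v}]\big\}\Big)^2.$$
Note that $W_j(J)=W_j(J\cup\{j\})$.

Take an independent uniformly random ordering $j_1,\dots,j_k$ of the coordinates, and let $J_t=\{j_1,\dots,j_t\}$. Set
$$\Phi_t(v)=\mathbf E_{q''}F[q^{J_{t-1},j_t\to v}],\qquad\Phi^0_t(v)=\mathbf E_{q''}F_0[q'^{J_{t-1},j_t\to v}].$$
Given the ordering, let $\nu_t$ be the conditional distribution of $q_{j_t}$ given $(q_j)_{j\in J_{t-1}}$. Let $\Lambda(\Phi)=\ln\mathbf E_\mu e^{\Phi-\mathbf E_\mu\Phi}$. Telescoping, (F3) and the chain rule for relative entropy give

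$$\mathbf E_\nu F[q]-\mathbf E_{\mu^k}F[q]=\sum_t\mathbf E\big(\mathbf E_{\nu_t}\Phi_t-\mathbf E_\mu\Phi_t\big)\le\delta d+\sum_t\mathbf E\Lambda(\Phi_t). \tag{B.6}$$

The functional $\Lambda$ is convex. It is at most $\frac12\operatorname{Var}_\mu\Phi+\frac16(\operatorname{osc}\Phi)^3$ by Taylor's theorem, and at most $\frac18(\operatorname{osc}\Phi)^2$ by Hoeffding's lemma. Thus, for $0<\zeta\le1/2$,

$$\Lambda(\Phi_t)\le\frac{\operatorname{Var}_\mu\Phi^0_t}{2(1-\zeta)}+(\operatorname{osc}\Phi_t^0)^3+\frac{\{\operatorname{osc}(\Phi_t-\Phi^0_t)\}^2}{8\zeta}. \tag{B.7}$$

We bound the sum over $t$ of each of the three terms.

For the first term, orthogonality of martingale differences and Lemma 2 give
$$\sum_t\mathbf E\operatorname{Var}_\mu\Phi_t^0=\operatorname{Var}_{\mu^k}F_0[q]\le\frac{\kappa^2}{m!}S+o(S).$$

For the second term, fix the ordering. Jensen's inequality and Lemma 2 give $\mathbf E\operatorname{Var}_\mu\Phi_t^0\le C\lambda^{-2}$. Each difference $\Phi^0_t(v)-\Phi^0_t(v')$ is a polynomial of degree at most $m$ in $q'$. By (F1), $\mathbf E(\operatorname{osc}\Phi_t^0)^3\le C\lambda^{-1}\mathbf E\operatorname{Var}_\mu\Phi_t^0$. These terms sum to $o(S)$.

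For the third term, Jensen's inequality gives
$$\mathbf E\{\operatorname{osc}(\Phi_t-\Phi^0_t)\}^2\le\mathbf EW_{j_t}(J_{t-1})=\mathbf EW_{j_t}(J_t).$$
Given $J_{t-1}$, the index $j_t$ is uniform on $k-t+1$ values. Given $J_t$, it is uniform on $t$ values. One of these numbers is at least $k/2$, so the expectation is at most $(2/k)\max_J\sum_j\mathbf EW_j(J)$. By Lemma 3, the sum over $t$ is $o(S)$.

Combine (B.5)–(B.7) and let $\zeta\to0$ slowly. This gives $\delta d\ge(1-o(1))\kappa^2S/(2\,m!)$, and (B.4) completes the proof. $\square$

**Lemma 1.** *Let $A\in\mathbb R^{k\times d}$ be arbitrary, $D=D(A)$ and $\delta=\frac12\ln(4^RD)$. For $0<t\le1/2$, at most $Cd(\delta+D)/t^2$ eigenvalues of $A^\top A$ lie outside $[1-t,1+t]$.*

*Proof.* By (F3), (F4) and (B.1), every $M$ as in (F4) satisfies
$$|\mathbf E_\nu q^\top Mq-\operatorname{tr}M|\le C(\sqrt{n\delta d}+\delta d).$$

First let $P$ project onto the eigenvectors with eigenvalue below $1-t$, let $n$ be its rank, and take $M=APA^\top$. Then $\operatorname{tr}M\le(1-t)n$, whereas $\mathbf E_\nu q^\top Mq=\mathbf E\|PA^\top q\|^2\ge n-2\sqrt{nDd}$.

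Next let $P$ and $n$ correspond to the eigenvalues above $1+t$. Take $M=AB^2A^\top$, where $B$ equals $(A^\top A)^{-1/2}$ on the range of $P$ and vanishes on its complement. Then $M$ is a projection of rank $n$, whereas $\mathbf E_\nu q^\top Mq\le(\sqrt{n/(1+t)}+\sqrt{Dd})^2$.

In both cases $tn\le C\{\sqrt{n(\delta+D)d}+(\delta+D)d\}$, which implies the claim. $\square$

**Lemma 2.** *In the setting of Step 2 and under $\mu^k$, we have $\operatorname{Var}F_0[q]\le\kappa^2S/m!+o(S)$. Moreover, $\mathbf E\operatorname{Var}_{q_j}F_0[q]\le C\lambda^{-2}$ for every $j$.*

*Proof.* Let $T=\sum_i(A\tilde a_i)^{\otimes m}$ and $G_{il}=\langle\tilde a_i,\tilde a_l\rangle$. Then $\|T\|^2=\sum_{i,l}G_{il}^m\le S$. Each $Ae_i$ is a unit vector, so the addition formula for Hermite polynomials gives
$$F_0[q]=-\kappa\sum_{|\gamma|=m}\frac{T_\gamma}{\gamma!}\prod_jH_{\gamma_j}(q_j),$$
where $T_\gamma$ is the entry of $T$ in which index $j$ occurs $\gamma_j$ times. After centering the terms $H_m(q_j)$, terms whose multi-indices have different supports are orthogonal. Each support carries a bounded number of terms. The multilinear terms contribute at most $\kappa^2\|T\|^2/m!$ to the variance. The others contribute at most $C\sum_j\|T_{jj\bullet}\|^2$, where $T_{jj\bullet}$ is the slice with two indices equal to $j$.

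We have $|G_{il}|\le2/\lambda$ and $\sum_lG_{il}^2\le2/\lambda$. For $p\ge2$, the matrix $(G_{il}^p)$ therefore has absolute row sums, and hence operator norm, at most $(2/\lambda)^{p-1}$. Using this with $p=m-2$, and then Hölder's inequality with $\sum_{i,j}\langle\tilde a_i,a_j\rangle^2\le d$, we obtain
$$\sum_j\|T_{jj\bullet}\|^2\le(2/\lambda)^{m-3}\sum_{i,j}\langle\tilde a_i,a_j\rangle^4\le(2/\lambda)^{m-3}(d/S)^{\frac{m-4}{m-2}}S.$$
By (B.4), this is $O(\lambda^{-2/(m-2)}S)$. Finally, the terms that involve $q_j$ have total variance at most
$$C\|T_{j\bullet}\|^2\le C(2/\lambda)^{m-2}\sum_i\langle\tilde a_i,a_j\rangle^2\le C\lambda^{-2}.\qquad\square$$

**Lemma 3.** *There is a coupling $(q,q')$ of $\nu$ and $\mu^k$ for which $\max_J\sum_j\mathbf EW_j(J)=o(S)$.*

*Proof.* We use Marton's sequential coupling [14]. For $j=1,\dots,k$, given the past, couple $\nu(q_j\in\cdot\mid q_1,\dots,q_{j-1})$ maximally with $\mu$. Let $\tau_j$ be the total variation distance between these two distributions. Pinsker's inequality gives $\sum_j\mathbf E\tau_j^2\le\delta d/2$, and hence $\sum_jw_j\mathbf E\tau_j\le d\sqrt\delta$.

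Given the past, $q_j-q_j'$ has mean and variance of size at most $C\tau_j$. Bound the sum of the conditional means using $\|A\|_{\rm op}=1$, and the remainder using orthogonality of martingale differences. For every $J$, the vector $z=\sum_{j\in J}(q_j-q_j')a_j$ then satisfies

$$\mathbf E\|z\|^2+\sum_jw_j\mathbf E(q_j-q_j')^2\le C(\delta+\sqrt\delta)d\le Cd\lambda^{-3/2}. \tag{B.8}$$

Let $x=A^\top q'^J$, so that $A^\top q^J=x+z$, and let $\Psi=F(\cdot+z)-F_0$. Up to the factor $-\kappa/m!$, this function is $\sum_i\theta_ig_i(\langle e_i,\cdot\rangle)$, with $g_i=h(\cdot+\langle e_i,z\rangle)-H_m$. Let $M_i$ be the supremum of $|g_i'|+|g_i''|$ within distance $2K$ of $\langle e_i,x\rangle$. Since $q'^J\sim\mu^k$, the variable $\langle e_i,x\rangle$ is sub-Gaussian, and so
$$\mathbf EM_i^2\le C(\ln\lambda)^{2m}\,\mathbf E\langle e_i,z\rangle^2+\mathrm{negl}.$$
For $|s|\le2K$, Taylor's theorem gives
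$$|\Psi(x+sa_j)-\Psi(x)|\le C|\langle a_j,\nabla\Psi(x)\rangle|+C\sum_i\theta_i\langle e_i,a_j\rangle^2M_i.$$
Square this bound and sum over $j$. By $A^\top A=I_n$, (B.3) and Cauchy-Schwarz, the result is at most $C\beta\sum_i\theta_iM_i^2$. Its expectation is at most $C\beta^2(\ln\lambda)^{2m}\mathbf E\|z\|^2+d\cdot\mathrm{negl}$.

For $j\notin J$, the function of $v$ in the definition of $W_j(J)$ is $\Psi(x+(v-q_j'')a_j)$. For $j\in J$, it is $\Psi(x+(v-q'_j)a_j)$ plus
$$F(x+z+(v-q_j)a_j)-F(x+z+(v-q_j')a_j).$$
By (B.3), the Hessian of $F$ has norm at most $C\beta\ln^m\lambda$. The oscillation of this extra term is therefore at most $C\beta w_j|q_j-q_j'|\ln^m\lambda$. With (B.8) we conclude that
$$\sum_j\mathbf EW_j(J)\le Cd\,\lambda^{2-m}\lambda^{-3/2}(\ln\lambda)^{2m},$$
which is $o(S)$ by (B.4). $\square$

## C Proof of Theorem 1: upper bound

We first find a fractional word that represents $X$ almost exactly, and then round it by a second-moment argument. The fractional word is a Kashin representation in the sense of [13]. The idea of conditioning on an iterative construction before taking second moments is due to Bolthausen [4].

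Fix $\zeta>0$, let $\lambda$ be large, and put
$$\alpha=\lambda^{-1/2},\qquad D=4^{-R}\exp\{(1+\zeta)\kappa^2\lambda^{1-m}/m!\}.$$
Let $A$ be uniformly distributed among the $k\times d$ matrices with orthonormal columns, independently of $X$. We show that, with probability bounded away from zero as $d\to\infty$,

$$\min_q\|X-A^\top q\|\le\sqrt{Dd}+o_d(\sqrt d). \tag{C.1}$$

The same then holds for some fixed $A$. The left side is 1-Lipschitz in $X$, so (F2) gives $D(A)\le D+o_d(1)$. Since $\zeta$ is arbitrary, this proves the upper bound.

Let $V$ be the range of $A$ and $\Pi=AA^\top$. Rescale $AX$ to an independent $\chi_k$-distributed length and call the result $g$. Then $g\sim N(0,I_k)$, and given $g$, the space $V$ is uniform among those containing $g$. Also $\|AX-\alpha g\|=o_d(\sqrt d)$ in probability. Since $\|X-A^\top q\|=\|AX-\Pi q\|$, it is enough to make $\Pi q$ close to $\alpha g$.

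**Step 1: a scalar channel.** For $y\in\mathbb R$ and $v\in\mathcal M$, let
$$\mathcal K(y,v)=\frac1{\sqrt{1-\alpha^2}}\exp\Big\{\frac{y^2}2-\frac{(y-\alpha v)^2}{2(1-\alpha^2)}\Big\},\qquad L(y)=\mathbf E_\mu\mathcal K(y,\cdot),\qquad\pi_y(v)=\frac{\mu(v)\mathcal K(y,v)}{L(y)}.$$
The $\pi_y$ form an exponential family on $\mathcal M$ with natural parameter $\alpha y/(1-\alpha^2)$. Let $f(y)$ be the mean of $\pi_y$, and let $\psi(y)=f(y)-\alpha y$. By symmetry $f(0)=0$, so $|f(y)|+|\psi(y)|\le C\alpha|y|$. Lemma 4 below shows that, for $Z\sim N(0,1)$,

$$\ell:=-\mathbf E\ln L(Z)=(1+o(1))\frac{\kappa^2\alpha^{2m}}{2\,m!},\qquad r_0:=\mathbf E\psi(Z)^2=O(\alpha^{2m-2}),\qquad\mathbf EZ\psi(Z)=O(\alpha^{2m-1}). \tag{C.2}$$

From now on, $f$ and $\psi$ also denote the vectors $(f(g_i))_i$ and $(\psi(g_i))_i$. Let $\psi_\perp$ be the component of $\psi$ orthogonal to $g$. The projection $\Pi$ retains a fraction $\alpha^2+o_d(1)$ of its squared norm. By (C.2) and the law of large numbers, with probability tending to one,

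$$\|\Pi\psi\|^2/k=\alpha^2r_0+o(\alpha^{2m}),\qquad\|\psi-\Pi\psi\|^2/k=(1-\alpha^2)r_0+o(\alpha^{2m}). \tag{C.3}$$

**Step 2: a fractional word.** The vector
$$u^0=f-\Pi\psi=\alpha g+(\psi-\Pi\psi)$$
lies in the affine space $\mathcal A=\{u:\Pi u=\alpha g\}$. We move it into the cube $\mathcal C=[-\eta,\eta]^k$, where $\eta=\lambda^{-1/4}$.

The vector $\Pi\psi_\perp$ is a multiple of $\psi_\perp$ with coefficient in $[0,1]$, plus a vector of length at most $\|\psi\|\le C\alpha\|g\|$ whose direction is uniform in $\{g,\psi\}^\perp$. Therefore $\mathbf E|u_i^0|^p\le C_p\alpha^p$ for every $p$. Let $\bar u$ be $u^0$ clipped at $\pm\eta/2$. By Markov's inequality, $\|u^0-\bar u\|^2\le k\cdot\mathrm{negl}$ with probability at least $3/4$. Apply (F5) to $\Pi(u^0-\bar u)$ and add the resulting vector to $\bar u$. This gives a point $u^*\in\mathcal C\cap\mathcal A$ with $\|u^*-u^0\|^2\le k\cdot\mathrm{negl}$.

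The point $u^*$ depends on all of $V$, so we replace it by one that reveals little about $V$. Starting from $u^0$, let $z^j$ be the projection of $u^j$ onto $\mathcal C$, and let $u^{j+1}=z^j-\Pi z^j+\alpha g$ be the projection of $z^j$ onto $\mathcal A$. Then
$$\|u^{j+1}-u^*\|^2\le\|z^j-u^*\|^2\le\|u^j-u^*\|^2-\|z^j-u^j\|^2.$$
Take $u=z^j$ for the index $j\le\sqrt k$ that minimizes $\|z^j-u^j\|$. It satisfies

$$\|u\|_\infty\le\eta,\qquad\|u-u^0\|^2\le k\cdot\mathrm{negl},\qquad\|\Pi u-\alpha g\|^2\le\sqrt k. \tag{C.4}$$

We have applied $\Pi$ to at most $\sqrt k+2$ adaptively chosen vectors. Let $E$ be the span of $g$, these vectors and their images. It is $\Pi$-invariant and has dimension at most $C\sqrt k$. Conditionally on $g$ and the images, $V'=V\cap E^\perp$ is a uniformly random subspace of $E^\perp$ of dimension $d-o_d(d)$. This follows by induction over the applications of $\Pi$, since at each stage the conditional distribution is invariant under the rotations that fix the vectors seen so far.

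For large $d$, the following event has probability at least $1/2$: (C.3) and (C.4) hold, and the averages of $g_i^2$ and $\ln L(g_i)$ are within $o_d(1)$ of their means. It is determined by the vectors just revealed. We condition on these vectors and assume that the event occurs.

**Step 3: entropy of the rounding distribution.** Let $p_i$ be the member of the family $(\pi_y)$ with mean $u_i$, and let $\bar v=\frac1k\sum_i\operatorname{Var}p_i$. Members with mean in $[-\eta,\eta]$ have variance $1+o(1)$, so $\bar v=1+o(1)$.

As a function of the mean of its first argument, relative entropy within the family has second derivative equal to the inverse variance. For $|f_i|\le\eta$ this gives $\mathrm{KL}(p_i\|\pi_{g_i})\le(\frac12+o(1))(u_i-f_i)^2$. If $|f_i|>\eta$, then $|g_i|\ge c\lambda^{1/4}$ and $\mathrm{KL}(p_i\|\pi_{g_i})\le C(1+|g_i|)$. These indices contribute $k\cdot\mathrm{negl}$ on an event of probability $1-o_d(1)$ that depends only on $g$, and we assume this event too. By (C.3) and (C.4),
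$$\frac1k\sum_i\mathrm{KL}(p_i\|\pi_{g_i})\le\frac{\alpha^2r_0}2+o(\alpha^{2m}),$$
$$\frac1k\|g-\alpha u\|^2=(1-\alpha^2)^2+\alpha^2(1-\alpha^2)r_0+o(\alpha^{2m}).$$
The second line uses the orthogonal decomposition $g-\alpha u^0=(1-\alpha^2)g-\alpha(\psi-\Pi\psi)$.

The definition of $\pi_y$ gives the identity
$$\mathrm{KL}(p_i\|\mu)=\mathrm{KL}(p_i\|\pi_{g_i})-\ln L(g_i)-\tfrac12\ln(1-\alpha^2)+\frac{g_i^2}2-\frac{(g_i-\alpha u_i)^2+\alpha^2\operatorname{Var}p_i}{2(1-\alpha^2)}.$$
On averaging over $i$, the terms in $r_0$ cancel, and we get
$$\frac1k\sum_i\mathrm{KL}(p_i\|\mu)\le\ell-\tfrac12\ln(1-\alpha^2)+\frac{\alpha^2}2\Big(1-\frac{\bar v}{1-\alpha^2}\Big)+o(\alpha^{2m}).$$
Let $\mathsf H$ be the entropy of $\mathsf p=\bigotimes_ip_i$. Using $1-x\le-\ln x$, we obtain

$$\frac{\mathsf H}k\ge b\ln2-\ell+\frac{1-\alpha^2}2\ln(1-\alpha^2)+\frac{\alpha^2}2\ln\bar v-o(\alpha^{2m}). \tag{C.5}$$

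**Step 4: rounding.** Put $\varepsilon=\alpha^2D/\bar v$. For a fixed unit vector $\omega\in E^\perp$, let $P_\varepsilon=\mathbf P(\|\Pi\omega\|^2\le\varepsilon)$. The variable $\|\Pi\omega\|^2$ has a beta distribution, and Stirling's formula gives
$$\frac1k\ln P_\varepsilon=\frac{\alpha^2}2\ln\frac\varepsilon{\alpha^2}+\frac{1-\alpha^2}2\ln\frac{1-\varepsilon}{1-\alpha^2}+o_d(1).$$
Note that $\varepsilon=\mathrm{negl}$. Adding (C.5), and using (C.2) and the choice of $D$, we find that for large $\lambda$ and then large $d$,

$$\frac1k(\mathsf H+\ln P_\varepsilon)\ge b\ln2+\frac{\alpha^2}2\ln D-\ell-o(\alpha^{2m})\ge\lambda^{-m-1}. \tag{C.6}$$

Call $q$ *typical* if the following three conditions hold:

* $\mathsf p(q)\le\exp(-\mathsf H+k^{3/4})$;
* $\big|\|q-u\|^2-k\bar v\big|\le k^{3/4}$;
* the projection of $q-u$ onto $E$ has squared norm at most $k^{3/4}$.

By the inequalities of Chebyshev and Markov, typical words have $\mathsf p$-mass $1-o_d(1)$. For typical $q$, let $\omega_q$ be the normalized projection of $q-u$ onto $E^\perp$. Define
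$$N=\sum_{q\text{ typical}}\mathsf p(q)\,\mathbf 1\{\|\Pi\omega_q\|^2\le\varepsilon\}.$$
Then $\mathbf EN=(1-o_d(1))P_\varepsilon$. With $r=\langle\omega_q,\omega_{q'}\rangle$, Lemma 5 below, applied in $E^\perp$, gives
$$\frac{\mathbf EN^2}{P_\varepsilon^2}\le\sum_{q,q'\text{ typical}}\mathsf p(q)\mathsf p(q')\min\big\{2(1-r^2)^{-d},\,P_\varepsilon^{-1}\big\}.$$
Fix $q$ and split the sum over $q'$ into two parts.

Suppose first that $1-r^2\ge e^{-\sqrt\lambda}$. Then $(1-r^2)^{-d}\le\exp(2\sqrt\lambda\,dr^2)$. Typicality gives $kr^2\le2\langle\omega_q,q'-u\rangle^2$, and this inner product is centered and sub-Gaussian with constant parameter under $\mathsf p$. Since $\sqrt\lambda\,d/k=o(1)$, this part contributes at most $3$.

Suppose next that $1-r^2<e^{-\sqrt\lambda}$. Then $q'$ lies within squared distance $Cke^{-\sqrt\lambda}$ of one of the two points $u\pm(q-u)$. Two words in such a ball differ in at most $Cke^{-\sqrt\lambda}$ coordinates, so there are at most $2\exp(k\cdot\mathrm{negl})$ such $q'$. They contribute at most $2\exp(k\cdot\mathrm{negl}-\mathsf H+k^{3/4})/P_\varepsilon$, which tends to zero by (C.6).

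Hence $\mathbf P(N>0)\ge(\mathbf EN)^2/\mathbf EN^2\ge1/4$ for large $d$. On this event, some typical $q$ satisfies
$$\|\Pi q-\alpha g\|\le\|\Pi u-\alpha g\|+k^{3/8}+\sqrt\varepsilon\,\|q-u\|=\sqrt{Dd}+o_d(\sqrt d).$$
This proves (C.1). $\square$

**Lemma 4.** *The estimates (C.2) hold.*

*Proof.* Mehler's formula gives $L=1+\sum_{j\ge m}\alpha^j(\mathbf E_\mu H_j)H_j/j!$. By (F1), both $L-1$ and $L'$ are $O(\alpha^m)$ in each Gaussian $L^p$, and
$$\mathbf E(L-1)^2=(1+o(1))\kappa^2\alpha^{2m}/m!.$$
Jensen's inequality gives $1/L(y)\le Ce^{\alpha^2y^2}$, so $1/L$ stays bounded in each $L^p$ as $\alpha\to0$. The estimate for $\ell$ now follows from $\mathbf EL=1$ and
$$-\ln L=-(L-1)+\tfrac12(L-1)^2+O\big(|L-1|^3(1+L^{-3})\big).$$
Differentiating $L$ shows that $\psi=(1-\alpha^2)L'/(\alpha L)$, which yields the bound on $r_0$. Finally, $\mathbf EZL'(Z)=0$ because $m\ge4$. Hence $\mathbf E[ZL'/L]=-\mathbf E[ZL'(L-1)/L]=O(\alpha^{2m})$. $\square$

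**Lemma 5.** *Let $\Pi$ project onto a uniformly random $d$-dimensional subspace of $\mathbb R^k$, where $k\ge d+4$ and $4k\varepsilon\le d$. Let $\omega,\omega'$ be unit vectors with inner product $r\in(-1,1)$. Then*
$$\mathbf P(\|\Pi\omega\|^2\le\varepsilon,\ \|\Pi\omega'\|^2\le\varepsilon)\le2(1-r^2)^{-d}\,\mathbf P(\|\Pi\omega\|^2\le\varepsilon)^2.$$

*Proof.* Let $y,y'\in\mathbb R^d$ be the coordinates of the two projections in a uniformly random orthonormal basis of the subspace. Put $B=(1-\|y\|^2)(1-\|y'\|^2)$. By (F6) and a linear change of variables, their joint density on its support is
$$c_2(1-r^2)^{-d/2}\Delta^{(k-d-3)/2},\qquad\Delta=\frac{B-(r-\langle y,y'\rangle)^2}{1-r^2}\in[0,1].$$
It follows that
$$\Delta\le(1-r^2)\Delta+r^2\le B+2r\langle y,y'\rangle\le B\exp(2r\langle y,y'\rangle/B).$$
On the event in question, $B\ge1/4$ and $\|y\|\|y'\|\le\varepsilon$. Therefore
$$\Delta^{(k-d-3)/2}\le2B^{(k-d-2)/2}e^{a\cos\phi},$$
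where $\phi$ is the angle between $y$ and $y'$, and $a$ depends only on their lengths and satisfies $|a|\le d|r|$. The spherical average of $e^{a\cos\phi}$ is at most $e^{a^2/(2d)}\le(1-r^2)^{-d/2}$. Now integrate over the lengths, using $c_2\le c_1^2$ and the case $l=1$ of (F6). $\square$

## D Proof of Theorem 2

**(i)** Let $x$ be uniform on the sphere, and let $y=\rho x+\sqrt{1-\rho^2}\,\omega$ with $\omega$ a uniform unit vector orthogonal to $x$. Write $z=sA^\top q-x$, and let $z_\perp$ be its component orthogonal to $x$. For $d\ge\rho^{-2}$,
$$\mathrm{MSE}_\rho\ge\rho^2\mathbf E\langle z,x\rangle^2+\frac{1-\rho^2}{d-1}\mathbf E\|z_\perp\|^2\ge\frac{1-\rho^2}d\,\mathbf E\|z\|^2.$$

Write $x=X/\|X\|$ and condition on $A$. For each $s\in\mathcal S_d$, the distance from $X$ to $\sqrt d\,sA^\top\mathcal M^k$ is 1-Lipschitz and has second moment at least $Dd$. By (F2), the minimum of these distances over $s$ has mean at least $\sqrt{Dd}-1-\sqrt{2\ln|\mathcal S_d|}$. Since $\mathbf E\|X-\sqrt d\,x\|\le1$, we obtain $\mathbf E\|z\|^2\ge D-o_d(1)$.

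**(ii)** Choose a fixed dimension $n$ and a matrix $A_0\in\mathbb R^{\lfloor\lambda n\rfloor\times n}$ with $D(A_0)<D'$. Let $A_1$ be block diagonal with $\lfloor d/n\rfloor$ copies of $A_0$, padded with zeros to size $k\times d$. Put $A=A_1U$ with $U$ Haar orthogonal, and share $U$ with the encoder.

The encoder rescales $Ux$ to an independent $\chi_d$-distributed length, which gives $X\sim N(0,I_d)$. It finds the nearest point $\widehat X=A_1^\top q$ by searching each block. This takes $O(d^2)$ operations, including the rotation. By (F2), outside an event of probability exponentially small in $d$,
$$\|X-\widehat X\|^2\le D'\|X\|^2,\qquad d/2\le\|X\|^2\le2d.$$

On the exceptional event set $s=0$. Otherwise set $s=1/\langle q,Ax\rangle$, the normalization used in [8, 20]. The angle $\phi$ between $X$ and $\widehat X$ then satisfies $\sin^2\phi\le D'$. Given $X$, the component of $Uy$ orthogonal to $X$ has a uniform direction. The conditional mean squared error is therefore
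$$\frac{(1-\rho^2)\tan^2\phi}{d-1}\le\frac{1-\rho^2}{d-1}\cdot\frac{D'}{1-D'}.$$
On the same event, $s\sqrt d$ lies in a fixed compact subset of $(0,\infty)$. Storing $s$ with relative error $1/d$ takes $O(\log d)$ bits and changes the mean squared error by $o_d(1/d)$. $\square$

## E Proofs of Propositions 1 and 2

**Proof of Proposition 1.** For $b\le2$ we have $\mathbf E_\mu q^4\le K^2<2$. Thus $m=4$ and $\kappa<-1$, and for $b=2$ the coefficient $8\kappa^2/24$ exceeds $1/3$. For $b=3$ we have $K^2<4$, so $\mathbf E_\mu q^4=3$ forces $\mathbf E_\mu q^6<12<15$. Direct substitution shows that the last alphabet in the table of §3.3 has kurtosis $3$. Hence $m_3=6$.

In general, write $m=2s+2$. Then $K^2\ge\mathbf E_\mu q^{2s}/\mathbf E_\mu q^{2s-2}=2s-1$, and
$$2^{1-b}K^{2s}\le\mathbf E_\mu q^{2s}=(2s-1)!!\le s^s.$$
It follows that $2^{b-1}\ge(2-1/s)^s\ge2^{s-1}$, so $m\le2b+2$.

For the lower bound on $m_b$ we perturb a Gaussian sample. Constants in the rest of this proof are absolute. Fix $s\ge1$, and let $h_j=H_{2j}/\sqrt{(2j)!}$ for $1\le j\le s$. Let $\chi$ be an even smooth cutoff with values in $[0,1]$ and $|\chi'|\le2$, equal to one for $|x|\le C_0\sqrt s$ and to zero for $|x|\ge C_0\sqrt s+1$. Put $\varphi=(\chi h_j')_{j\le s}$.

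Under $N(0,1)$, the $h_j'$ are orthogonal with $\mathbf E(h_j')^2=2j$. If $C_0$ is large, Cauchy-Schwarz and (F1) give $\mathbf E(1-\chi)P^2\le\frac12\mathbf EP^2$ for every polynomial $P$ of degree at most $2s$. The matrix $J=(\mathbf E\chi h_j'h_l')_{j,l}$ therefore satisfies $J\succeq I_s$.

Draw $n=2^{b-1}$ independent standard Gaussians $Z_i$, and define $\Psi:\mathbb R^s\to\mathbb R^s$ by
$$\Psi_j(t)=\frac1n\sum_ih_j\big(Z_i+\langle t,\varphi(Z_i)\rangle\big).$$
By (F1), the $h_j$ and their first two derivatives are bounded by $C^s$ for $|x|\le C_0\sqrt s+2$. So, for a suitable $C$, the Jacobian $\Psi'$ is $C^s$-Lipschitz on $\|t\|\le C^{-s}$. By Chebyshev's inequality, with positive probability $\|\Psi(0)\|$ and $\|\Psi'(0)-J\|_{\rm op}$ are both at most $C^s/\sqrt n$, and the $|Z_i|$ are distinct and nonzero.

Suppose that $n\ge C_1^s$ with $C_1$ large. Then $t\mapsto t-J^{-1}\Psi(t)$ is a contraction of the ball of radius $2C^s/\sqrt n$. At its fixed point we have $\Psi(t)=0$, and the map $x\mapsto x+\langle t,\varphi(x)\rangle$ is odd and strictly increasing. The images of the points $\pm Z_i$ thus form an alphabet of $2^b$ distinct numbers with order at least $2s+2$. This gives $m_b\ge c_0b$. $\square$

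**Proof of Proposition 2.** The spectral distribution of $G^\top G/k$ converges to the Marchenko-Pastur law, uniformly over intervals. For large $\lambda$, this law is supported in $[1/2,2]$ and has density $O(\sqrt\lambda)$. Take $t=c/\sqrt\lambda$ with $c$ small. With probability tending to one, for every $s>0$ at least half of the eigenvalues of $s^2G^\top G$ lie outside $[1-t,1+t]$. Lemma 1, applied to $A=sG$, gives $\delta+D\ge c/\lambda$. If $\delta\le1$, then $D\le e^24^{-R}=\mathrm{negl}$. Hence $\delta\ge c/\lambda$ in either case, and $D=4^{-R}e^{2\delta}$ gives the claim. $\square$
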